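# Tight online estimation bounds recover slowly from outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust output-feedback model predictive control (MPC) can use online bounds on the estimation error. Köhler, Müller and Allgöwer give a set-membership bound that is accurate but fragile to outliers, and a detectability bound that tolerates outliers but is more conservative. We determine how far these merits can be combined in the worst case. A bound is called $\epsilon$-tight if it does not exceed the exact set-membership bound for a noise level inflated by the factor $1+\epsilon$. We consider smooth systems with a contracting linear-gain observer and with small, Euclidean-bounded additive noise in every state and output equation. Suppose that some output has a gradient bounded away from zero. Then every $\epsilon$-tight estimator can be wrong by a fixed fraction of the a priori bound, of order $\epsilon^{-1/2}$ steps after one disturbance exceeds its bound by a fraction $O(\epsilon)$. A moving-window estimator matches both orders if $\epsilon$ exceeds a threshold proportional to curvature times noise level, which is zero for linear systems. Two examples show that neither the leading constant of its recovery time nor the order of this threshold can be improved over the class.

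## I. Introduction

An output-feedback MPC scheme tightens its constraints according to a bound on the estimation error. A small bound permits operation close to the constraints, and a wrong bound voids the safety guarantee. Every such bound rests on an assumed noise level, which a real plant may occasionally exceed. In this paper, we ask how quickly an accurate bound can become correct again after such an outlier.

#### Related work

The most accurate bound comes from the set of states not falsified by the data [2], [3]. Output-feedback MPC schemes approximate this set using a finite data window [1], [4], [5]. Köhler, Müller and Allgöwer observe that a single outlier can make their set-membership problem infeasible [1, Rk. 3]. For their bound based on incremental input/output-to-state stability ($\delta$-IOSS), they prove that the effect of an outlier decays exponentially [1, Prop. 3]. In their simulation, however, this bound does not improve on the a priori bound. They do not address whether one estimator can have both merits.

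Outlier-tolerant set-membership methods discard a prescribed number of measurements [6], [7], which also enlarges the estimate when no outlier occurs. Cong, Wang and Zhou [8] study linear set-membership filters with a wrong initial set and obtain non-empty estimates at a bounded distance from the exact set. They do not show that this distance vanishes. A trade-off between mean-square and adversarial risk for linear point estimators is derived in [9].

Moving horizon estimation (MHE) is robustly exponentially stable under exponential detectability [10], and exponential turnpike properties make the loss due to a finite window exponentially small [11]. This suggests that a time of order $\log(1/\epsilon)$ might suffice for error bounds as well. To our knowledge, no trade-off between the accuracy of a guaranteed bound and its recovery time has been established.

#### Contribution

We show that the correct time scale is $\epsilon^{-1/2}$. All results concern the systems of Assumptions 1 and 2 below. Their nonlinearity is measured by a number $\kappa$, which is proportional to the noise level $\bar w$ and vanishes for linear systems.

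First, we prove a lower bound for *every* such system with one informative sensor and small $\kappa$, and for *every* $\epsilon$-tight estimator, regardless of its memory or computational cost (Section III). An excess of $O(\epsilon)\bar w$ in one disturbance can invalidate the bound by an amount of order $\bar w$, of order $\epsilon^{-1/2}$ steps later. The outlier cannot be detected, because the data also have an outlier-free explanation.

Second, we modify the set-membership bound of [1] so that it matches both orders for $\epsilon\ge5\kappa$ and keeps the properties required by the MPC schemes in [1] (Section IV). For linear systems, a recovery time of $(1+o(1))\pi\tau/\sqrt{2\epsilon}$ is achievable, with an explicit system constant $\tau$.

Third, we show that the factor $\pi$ cannot be reduced, and we give a nonlinear system for which no $\epsilon$-tight bound with $\epsilon\le\kappa/80$ has a finite recovery time (Section V).

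#### Notation

The Euclidean norm and its induced matrix norm are $\|\cdot\|$, and $\mathbb B(c,\rho)$ is the closed ball with centre $c$ and radius $\rho$. We write $(a,b)$ for a stacked vector, $[s]_+=\max\{s,0\}$, and $\mathbb I_{[a,b]}$ for the integers in $[a,b]$.

## II. Preliminaries

This section specifies the system class and defines accuracy and fragility.

### A. Problem setup

Consider
$$x_{t+1}=f(x_t,u_t)+E_{\mathrm x}w_t,\qquad y_t=h(x_t,u_t)+E_{\mathrm y}w_t, \tag{1}$$
with state $x_t\in\mathbb R^n$, known input $u_t$ and nominal noise bound $\|w_t\|\le\bar w$, where $\bar w>0$. Let $E$ be the matrix obtained by stacking $E_{\mathrm x}$ and $E_{\mathrm y}$.

**Assumption 1** (Noise and smoothness). The matrix $E$ is invertible. The map $g:=E^{-1}(f,h)$ and its Jacobian $\partial_xg$ are continuous. There are $\ell>0$ and $K\ge0$ such that $\|\partial_xg\|\le\ell$ and $\partial_xg(\cdot,u)$ is $K$-Lipschitz for every $u$.

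Full row rank of $E$ suffices, since projecting $w$ onto $(\ker E)^\perp$ changes no trajectory and increases no norm. For fixed data $(u_k,y_k)$, every state sequence is a trajectory of (1), with disturbances
$$w_k=E^{-1}(x_{k+1},y_k)-g(x_k,u_k). \tag{2}$$

### B. Detectability

**Assumption 2** (Contracting observer). There are a matrix $L$ and $\eta\in[0,1)$ such that $f(\cdot,u)-Lh(\cdot,u)$ is $\eta$-Lipschitz for every $u$.

After a linear change of coordinates, this holds whenever [1, Ass. 3] holds with a linear gain and a quadratic Lyapunov function. In particular, it covers all detectable linear systems. Define
$$\sigma:=\|E_{\mathrm x}-LE_{\mathrm y}\|,\quad \gamma:=\frac{\sigma}{1-\eta},\quad \bar e_{\max}:=\gamma\bar w,\quad \tau:=\frac{\sigma\ell+2}{1-\eta},\quad \kappa:=K\gamma^2\bar w .$$
The Luenberger-like observer and its error satisfy
$$\hat x_{t+1}=f(\hat x_t,u_t)+L(y_t-h(\hat x_t,u_t)),\qquad \|x_{t+1}-\hat x_{t+1}\|\le\eta\|x_t-\hat x_t\|+\sigma\|w_t\|. \tag{3}$$
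Thus $\bar e_{\max}$ is the a priori error bound.

Consider two trajectories $x,\tilde x$ for the same data, and let $d_k=\tilde x_k-x_k$ and $\Delta_k=\tilde w_k-w_k$. By (2),
$$\Delta_k=E^{-1}(d_{k+1},0)-\big(g(\tilde x_k,u_k)-g(x_k,u_k)\big). \tag{4}$$
Multiplication by $E_{\mathrm x}-LE_{\mathrm y}$ gives the $\delta$-IOSS inequality
$$\|d_{k+1}\|\le\eta\|d_k\|+\sigma\|\Delta_k\|. \tag{5}$$
Dividing $x,y,w$ by a number $R>0$ replaces $K$ by $KR$ and leaves $E,L,\eta,\ell$ unchanged. We use this scaling to normalize the noise level.

### C. Tightness and fragility

Throughout, the initial information is correct: $\|x_0-\hat x_0\|\le\bar e_0\le\bar e_{\max}$. A trajectory is *$\epsilon$-admissible* if it starts in $\mathbb B(\hat x_0,\bar e_0)$ and all its disturbances have norm at most $(1+\epsilon)\bar w$. For given data, $\mathbb E_t^\epsilon$ denotes the compact set of states reached at time $t$ by such trajectories. The non-falsified set is $\mathbb E_t^0$.

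An *estimator* is any sequence of maps from $(\hat x_0,\bar e_0,(u_k,y_k)_{k<t})$ to an estimate $\hat x_t$ and a bound $\bar e_t\ge0$. The estimate need not come from (3).

**Definition 1** (Validity and tightness). Consider the inequalities
$$\max_{x\in\mathbb E_t^0}\|x-\hat x_t\|\le\bar e_t\le\max_{x\in\mathbb E_t^\epsilon}\|x-\hat x_t\|.$$
An estimator is *valid* if the first, and *$\epsilon$-tight* if the second, holds for all $t$ and all data with $\mathbb E_t^0\ne\emptyset$.

**Definition 2** (Outlier response). An *$(r,k)$-trajectory* of length $t\ge k\ge1$ starts in $\mathbb B(\hat x_0,\bar e_0)$ and satisfies $\|w_{t-k}\|\le(1+r)\bar w$ and $\|w_j\|\le\bar w$ for $j\ne t-k$. The *outlier response* $\Phi(r,k)$ of an estimator is the supremum of $[\|x_t-\hat x_t\|-\bar e_t]_+$ over all data and all such trajectories. Its *recovery time* is $\sup\{k:\Phi(1,k)>0\}$. The least recovery time of a valid $\epsilon$-tight estimator is denoted by $k^*(\epsilon)$.

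Following [1, Prop. 3], we call an estimator *non-fragile* if there are $\mu\in(0,1)$ and a class-$\mathcal K$ function $\psi$ such that, for arbitrary disturbances,
$$\|x_t-\hat x_t\|\le\bar e_t+\sum_{j=0}^{t-1}\mu^{t-1-j}\,\psi\big([\|w_j\|-\bar w]_+\big). \tag{6}$$
This implies $\Phi(r,k)\le\mu^{k-1}\psi(r\bar w)$.

Our lower bounds use the indistinguishability argument of worst-case estimation (cf. [12]) in the following form.

**Lemma 1.** Suppose that some data satisfy $\mathbb E_t^0\neq\emptyset$ and $\mathbb E_t^\epsilon\subseteq\mathbb B(c,\rho_1)$. Suppose further that every point of $\mathbb B(c,\rho_2)$ is the endpoint of an $(r,k)$-trajectory for these data. Then every $\epsilon$-tight estimator has $\Phi(r,k)\ge\rho_2-\rho_1$.

*Proof.* Tightness gives $\bar e_t\le\|c-\hat x_t\|+\rho_1$. Some point of $\mathbb B(c,\rho_2)$ has distance $\|c-\hat x_t\|+\rho_2$ from $\hat x_t$. ∎

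## III. Fragility of tight estimation bounds

In this section, we first construct data that conceal an outlier (Sec. III-A) and then deduce the lower bound (Sec. III-B). We need one sensor that depends on the state.

**Assumption 3** (Informative sensor). There is a vector $q^\circ$ with $\|\partial_xh(x,u)^\top q^\circ\|\ge1$ for all $(x,u)$.

For $h(x,u)=Cx+Du$, this simply means $C\ne0$.

### A. Concealing an outlier

We choose disturbances that are aligned with an adjoint trajectory, as in the maximum principle. Along the resulting trajectory, a weighted displacement in the adjoint direction cannot grow without extra noise. An existing displacement, however, can be maintained at only a second-order loss. The weights below amplify the displacement caused by an outlier, hold it for a long time, and amplify it again.

**Proposition 1.** Let Assumptions 1–3 hold. There are constants $\kappa_0,\beta,C_0>0$, depending only on $E,L,\eta,\ell,q^\circ$, with the following property. Let $\kappa\le\kappa_0$, $r\in(0,1]$, and let $T\ge2+\log_4(1/r)$ be an integer. For $\bar e_0=0$, any $x_0=\hat x_0$ and any input sequence, there is a $0$-admissible trajectory $x_0,\dots,x_T$ whose data satisfy:

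1. $\mathbb E_T^\epsilon\subseteq\mathbb B\big(x_T,\bar w\sqrt{C_0\epsilon(T^2+3/r)}\big)$ for all $\epsilon\in[0,1]$.
2. Every point of $\mathbb B(x_T,\beta\bar w)$ is the endpoint of an $(r,T)$-trajectory.

*Proof.* Normalize $\bar w=1$, so that $K=\kappa/\gamma^2$. Define the weights
$$m_t:=\max\big\{\min\{T,(T-t)^2\},\,4^{1-t}/r\big\},\quad t\in\mathbb I_{[1,T-1]},\qquad m_0:=m_1,\quad m_T:=0,$$
and let $\theta_t:=m_{t+1}/m_t$. Then $m_1\ge1/r$, $m_{T-1}=1$, $\theta_{T-1}=0$, and $\theta_t\in[1/4,1]$ for $t\le T-2$. Moreover,
$$\sum_{t=0}^{T-1}m_t\le T^2+\frac3r,\qquad \sum_{t=1}^{T-1}\frac1{m_t}\le1+\frac{\pi^2}6<3. \tag{7}$$

**Part I: The trajectory.** Take any $w_0,\dots,w_{T-1}$ in the unit ball, and let $A_t,C_t$ be the Jacobians of $f,h$ along the resulting trajectory. Put $c_t:=C_t^\top q^\circ$. Starting from $p_T:=0$, define backwards in time
$$v_t:=\theta_t(A_t-LC_t)^\top p_{t+1},\qquad \xi_t:=\frac1{\|c_t\|}-\frac{c_t^\top v_t}{\|c_t\|^2},\qquad p_t:=v_t+\xi_tc_t,$$
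$$z_t:=E^\top\big(\theta_tp_{t+1},\ \xi_tq^\circ-\theta_tL^\top p_{t+1}\big).$$
The vector $p_t$ is the sum of $c_t/\|c_t\|$ and the projection of $v_t$ onto $c_t^\perp$. Since $\|A_t-LC_t\|\le\eta$, it follows that $1\le\|p_t\|\le P:=(1-\eta^2)^{-1/2}$ for $t<T$.

Direct substitution gives $\partial_xg(x_t,u_t)^\top z_t=p_t$. Together with $|\xi_t|\le1+P$, this yields
$$1/\ell\le\|z_t\|\le Z:=\|E\|\big(P+\|L\|P+(1+P)\|q^\circ\|\big).$$
Hence $(w_t)_t\mapsto(z_t/\|z_t\|)_t$ is a continuous self-map of a product of closed unit balls. By Brouwer's theorem, it has a fixed point. We use the corresponding trajectory, for which $w_t=z_t/\|z_t\|$.

Consider any other trajectory for the same data, with differences $d_t,\Delta_t$. Expanding $\|w_t+\Delta_t\|^2$ and applying Taylor's formula in (4) gives
$$\frac{\|z_t\|}2\big(\|w_t+\Delta_t\|^2-1\big)=\theta_tp_{t+1}^\top d_{t+1}-p_t^\top d_t+\frac{\|z_t\|}2\|\Delta_t\|^2+R_t, \tag{8}$$
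where $|R_t|\le ZK\|d_t\|^2/2$. Set $\kappa_0:=1/(2\ell Z)\le1/2$.

**Part II: The first claim.** Let the other trajectory be $\epsilon$-admissible. Then $d_0=0$, and the left side of (8) is at most $3Z\epsilon/2$. Multiply (8) by $m_t$ and sum over $t\in\mathbb I_{[0,T-1]}$. The terms containing $p$ telescope to zero, so
$$\sum m_t\|\Delta_t\|^2\le\ell Z\Big(3\epsilon\sum m_t+K\sum m_t\|d_t\|^2\Big).$$
Let $D:=\sum m_t\|d_{t+1}\|^2$. Since the weights are non-increasing and $d_0=0$, we have $\sum m_t\|d_t\|^2\le D$. By (5) and convexity,
$$\|d_{t+1}\|^2\le\eta\|d_t\|^2+(1-\eta)\gamma^2\|\Delta_t\|^2.$$
Therefore
$$D\le\gamma^2\sum m_t\|\Delta_t\|^2\le3\gamma^2\ell Z\epsilon\sum m_t+\ell Z\kappa D .$$
Since $\ell Z\kappa\le1/2$ and $\|d_T\|^2\le D$, the claim follows from (7) with $C_0:=6\gamma^2\ell Z$.

**Part III: The second claim.** Let $G:=\max\{\ell,\|E^{-1}\|\}$, so that $\|\Delta_t\|\le G(\|d_t\|+\|d_{t+1}\|)$ by (4). Set
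$$\beta:=\min\Big\{\frac1{4G},\ \frac1{200Z(G^2+\gamma^{-2})}\Big\}.$$
Choose $d_0=0$, any $d_T$ with $\|d_T\|\le\beta$, and
$$d_t:=s_t\frac{p_t}{\|p_t\|^2},\qquad s_t:=\frac\beta{m_t}\Big(4-\sum_{j=1}^{t-1}\frac1{m_j}\Big),\qquad t\in\mathbb I_{[1,T-1]}.$$
Then $\|d_t\|\le s_t$, and (7) gives $\beta/m_t\le s_t\le4\beta/m_t$. For $t\in\mathbb I_{[1,T-1]}$, we obtain
$$\theta_tp_{t+1}^\top d_{t+1}-p_t^\top d_t\le-\frac{\beta}{m_t^2},\qquad \|d_t\|+\|d_{t+1}\|\le\frac{20\beta}{m_t}.$$
The first relation is an equality for $t\le T-2$. For $t=T-1$, it reads $s_{T-1}\ge\beta$.

Since $K\le\gamma^{-2}$, the right side of (8) is at most
$$\frac{-\beta+200Z(G^2+K)\beta^2}{m_t^2}\le0.$$
Thus $\|w_t+\Delta_t\|\le1$ for all $t\ge1$. Finally, $\|\Delta_0\|\le Gs_1\le4G\beta r\le r$. ∎

In Part II, the curvature of the noise ball absorbs the nonlinearity, an idea familiar from Polyak's convexity principle [13].

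### B. Lower bound

**Theorem 1.** Let Assumptions 1–3 hold with $\kappa\le\kappa_0$, and set $c_0:=\min\{1,\beta^2/(4C_0)\}$. For every $\epsilon\ge0$, every $\epsilon$-tight estimator satisfies
$$\Phi(r,k)\ge\beta\bar w/2$$
for all $r\in(0,1]$ and integers $k$ with $k\ge2+\log_4(1/r)$ and $\epsilon(k^2+3/r)\le c_0$.

*Proof.* Apply Proposition 1 with $T=k$. Then use Lemma 1 with $\rho_1=\beta\bar w/2$ and $\rho_2=\beta\bar w$. ∎

For $\epsilon=0$, the theorem covers exact set-membership estimation. An arbitrarily small outlier can then cause a violation of fixed size at an arbitrarily late time. The non-falsified set remains non-empty, so a fallback triggered by infeasibility does not help.

**Remark 1** (Measuring accuracy). In Proposition 1, $\mathbb E_T^0$ is a single point. Yet for large $T$, every non-fragile estimator must report $\bar e_T\ge\beta\bar w/2$ on these data. No non-fragile bound is therefore within a finite factor of the radius of $\mathbb E_t^0$. This is why Definition 1 inflates the noise level instead.

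**Remark 2** (Closed loop). Proposition 1 also holds if each $u_t$ is a continuous function of past outputs, since the map in Part I remains continuous. For linear systems, $z_t$ does not depend on the trajectory, so the controller may be discontinuous. Trajectories with the same outputs receive the same inputs, and Parts II and III are unchanged.

## IV. A matching estimation bound

In this section, we show that two explanations of the same data can be joined with little extra noise (Sec. IV-A). This yields a tight and non-fragile estimator (Sec. IV-B). Assumption 3 is not needed for the construction.

### A. Joining two trajectories

For $\alpha\in(0,1]$, define
$$M(\alpha):=\Big\lceil\frac{\pi\tau}{\sqrt{2\alpha}}+\frac1{1-\eta}\ln\frac{3\tau}\alpha\Big\rceil+1 .$$

**Proposition 2.** Let Assumptions 1–2 hold and $M\ge M(\alpha)$. Let $x,\tilde x$ be trajectories on $\mathbb I_{[0,M]}$ for the same data, with disturbances of norm at most $R$ and $\|\tilde x_0-x_0\|\le3\gamma R$. Then these data admit a trajectory from $x_0$ to $\tilde x_M$ with disturbances of norm at most $(1+\alpha)R+\frac98K\gamma^2R^2$.

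*Proof.* Normalize $R=1$. Then $\|\Delta_k\|\le2$, and (5) gives $\|d_k\|\le3\gamma$ for all $k$.

**Part I: Interpolation.** Consider the states $x_k+\lambda_kd_k$ with $0=\lambda_0\le\dots\le\lambda_M=1$. We suppress the argument $u_k$. By (2) and (4), the disturbances are
$$w_k+\lambda_{k+1}\Delta_k+(\lambda_{k+1}-\lambda_k)\big(g(\tilde x_k)-g(x_k)\big)+N_k,$$
where $N_k=(1-\lambda_k)g(x_k)+\lambda_kg(\tilde x_k)-g(x_k+\lambda_kd_k)$. Assumption 1 gives $\|N_k\|\le K\|d_k\|^2/8\le\frac98K\gamma^2$.

For $\lambda\in[0,1]$, we have
$$\|w_k+\lambda\Delta_k\|^2=(1-\lambda)\|w_k\|^2+\lambda\|\tilde w_k\|^2-\lambda(1-\lambda)\|\Delta_k\|^2,$$
and hence $\|w_k+\lambda\Delta_k\|\le1-\frac12\lambda(1-\lambda)\|\Delta_k\|^2$. It therefore suffices to ensure
$$(\lambda_{k+1}-\lambda_k)\,\ell\|d_k\|\le\alpha+\tfrac12\lambda_{k+1}(1-\lambda_{k+1})\|\Delta_k\|^2,\qquad k\in\mathbb I_{[0,M-1]}. \tag{9}$$
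If $\ell\|d_k\|\le\alpha$ for some $k\le M-1$, a jump from $\lambda_k=0$ to $\lambda_{k+1}=1$ satisfies (9). From now on, assume that there is no such $k$.

**Part II: Use of detectability.** For $k\le M-2$, set
$$a_k:=\Big[1-\eta+\ln\frac{\|d_{k+1}\|}{\|d_k\|}\Big]_+,\qquad b_k:=\frac{\sigma\|\Delta_k\|}{\|d_k\|}.$$
By (5), the ratio in the logarithm is at most $\eta+b_k$. The inequalities $\ln s\le s-1$ and $\ln s\le2\sqrt s-2$ give, respectively,
$$a_k\le b_k,\qquad a_k\le\big[2\sqrt{b_k}-(1-\sqrt\eta)^2\big]_+\le2\sqrt{b_k}. \tag{10}$$
Furthermore, $\|d_0\|/\|d_{M-1}\|\le3\gamma\ell/\alpha\le3\tau/\alpha$. With $\omega:=\sqrt{2\alpha}/(\sigma\ell+2)$, telescoping yields
$$\sum_{k=0}^{M-2}a_k\ge(1-\eta)(M-1)-\ln\frac{3\tau}\alpha\ge\frac\pi\omega. \tag{11}$$

**Part III: Choice of the weights.** Let $\phi_0=0$, $\phi_{k+1}=\min\{\pi,\phi_k+\omega a_k\}$ and $\lambda_k=\sin^2(\phi_k/2)$. By (11), $\lambda_{M-1}=1$, so (9) holds for $k=M-1$ with $\lambda_M=1$.

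For $k\le M-2$, abbreviate $\Lambda:=\lambda_{k+1}(1-\lambda_{k+1})$. Taylor's formula at $\phi_{k+1}$ gives
$$\lambda_{k+1}-\lambda_k\le\omega a_k\sqrt\Lambda+\omega^2a_k^2/4.$$
Using (10), Young's inequality and $\|\Delta_k\|\le2$, we obtain
$$\begin{aligned}(\lambda_{k+1}-\lambda_k)\ell\|d_k\|&\le\omega\sigma\ell\sqrt\Lambda\,\|\Delta_k\|+\omega^2\sigma\ell\|\Delta_k\|\\&\le\tfrac12\Lambda\|\Delta_k\|^2+\tfrac12\omega^2(\sigma^2\ell^2+4\sigma\ell).\end{aligned}$$
The last term is at most $\alpha$, which proves (9). ∎

A slowly turning trigonometric weight with a quadratic cost is also the device behind the IMS localization formula (see [14]). Here the angle advances only when the two disturbance sequences differ enough, and detectability ensures that this happens sufficiently often.

### B. Non-fragile set-membership estimation

We change the scheme of [1, Sec. III-C] in two ways: the noise bound receives a margin $\delta\in[0,1]$, and the prior no longer depends on earlier online bounds.

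Let $\hat x_t$ be given by (3), and fix a window length $M$. For $t\le M$, let $\mathbb F_t:=\mathbb E_t^\delta$. For $t>M$, let $\mathbb F_t$ consist of the endpoints of all trajectories on $\mathbb I_{[t-M,t]}$ that start in $\mathbb B(\hat x_{t-M},2\bar e_{\max})$ and have disturbances of norm at most $(1+\delta)\bar w$. Define
$$\hat\rho_t:=\max_{x\in\mathbb F_t}\|x-\hat x_t\|,\qquad \bar e_t:=\min\{\hat\rho_t,\ \eta\bar e_{t-1}+\sigma\bar w\}, \tag{12}$$
with $\hat\rho_t:=\bar e_{\max}$ if $\mathbb F_t=\emptyset$.

**Theorem 2.** Let Assumptions 1–2 hold, $\alpha\in(0,1]$ and $M\ge M(\alpha)$.

1. Both $(\hat x_t,\hat\rho_t)$ and $(\hat x_t,\bar e_t)$ are valid and $\epsilon$-tight, with
$$\epsilon=\delta+(1+\delta)\alpha+\tfrac98(1+\delta)^2\kappa .$$
2. The estimator $(\hat x_t,\hat\rho_t)$ has recovery time at most $M$.
3. If $\delta>0$, both estimators satisfy (6) for every $\mu\in(\eta,1)$, with $\psi(s)=\Gamma s$ and $\Gamma=2\gamma/(\delta\mu^M)$.

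*Proof.* **Part I:** Let $x$ be $0$-admissible. By (3), $\|x_k-\hat x_k\|\le\bar e_{\max}$ for all $k$, so $x_t\in\mathbb F_t$. This proves validity of $\hat\rho_t$. Validity of $\bar e_t$ follows from (3) by induction.

For tightness, it suffices to show $\mathbb F_t\subseteq\mathbb E_t^\epsilon$. This is clear for $t\le M$. For $t>M$, any trajectory $\tilde x$ in the definition of $\mathbb F_t$ satisfies $\|\tilde x_{t-M}-x_{t-M}\|\le3\gamma\bar w$. Follow $x$ until time $t-M$, and then apply Proposition 2 with $R=(1+\delta)\bar w$. The result is an $\epsilon$-admissible trajectory that ends at $\tilde x_t$.

**Part II:** Consider a $(1,k)$-trajectory with $k>M$. Its outlier precedes the window, and (3) gives
$$\|x_{t-M}-\hat x_{t-M}\|\le\bar e_{\max}+\sigma\bar w\le2\bar e_{\max}.$$
Hence $x_t\in\mathbb F_t$ and $\|x_t-\hat x_t\|\le\hat\rho_t$.

**Part III:** For arbitrary disturbances, let $o_j:=[\|w_j\|-\bar w]_+$ and $S_t:=\sum_{j<t}\mu^{t-1-j}o_j$. By (3),
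$$\|x_t-\hat x_t\|\le\gamma\bar w+\sigma S_t. \tag{13}$$
Suppose that $x_t\notin\mathbb F_t$. Then either $o_j>\delta\bar w$ for some $j$ in the window, or $t>M$ and $\sigma S_{t-M}>\gamma\bar w$. In both cases $S_t\ge\mu^M\delta\bar w$, since $\gamma\ge\sigma$. Inequality (13) then gives $\|x_t-\hat x_t\|\le\Gamma S_t$. Thus $\|x_t-\hat x_t\|\le\hat\rho_t+\Gamma S_t$ holds in every case.

For $v_t:=\|x_t-\hat x_t\|-\bar e_t$, (3) and (12) now give
$$v_t\le\max\{\Gamma S_t,\ \eta v_{t-1}+\sigma o_{t-1}\}.$$
Since $v_0\le0$, $\Gamma\ge\sigma$ and $S_t=\mu S_{t-1}+o_{t-1}$, induction yields $v_t\le\Gamma S_t$. ∎

Without outliers, $\bar e_t$ is valid and satisfies
$$\bar e_{t+1}\le\eta\bar e_t+\sigma\bar w,\qquad \|\hat x_{t+1}-f(\hat x_t,u_t)\|\le\|LE_{\mathrm y}\|(\ell\bar e_t+\bar w).$$
These are the three properties that the MPC schemes in [1] require of an estimator. Part I also applies to the original set-membership scheme of [1] with $V_{\mathrm o}(\hat x,x)=\|x-\hat x\|$, because its prior is smaller than ours. That scheme is therefore $O(M^{-2}+\kappa)$-tight.

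To combine the two theorems, let $\Gamma^*(\epsilon,\mu)$ be the infimum of all $\Gamma$ for which some valid $\epsilon$-tight estimator satisfies (6) with $\psi(s)=\Gamma s$.

**Corollary 1.** Let Assumptions 1–3 hold. There are $c_1,c_2,\epsilon_0>0$, depending only on $E,L,\eta,\ell,q^\circ$, such that
$$\frac{c_1}{\sqrt\epsilon}\le k^*(\epsilon)\le\frac{c_2}{\sqrt\epsilon},\qquad \frac{c_1}\epsilon\,\mu^{-c_1/\sqrt\epsilon}\le\Gamma^*(\epsilon,\mu)\le\frac{c_2}\epsilon\,\mu^{-c_2/\sqrt\epsilon}$$
for all $\epsilon\in(0,\epsilon_0]$ with $\epsilon\ge5\kappa$ and all $\mu\in(\eta,1)$.

*Proof.* For the upper bounds, apply Theorem 2 with $\alpha=\delta=\epsilon/4$ and $M=M(\alpha)$. The resulting inflation is at most $\frac9{16}\epsilon+2\kappa\le\epsilon$.

For the lower bounds, take $r=6\epsilon/c_0$ and $k=\lfloor\sqrt{c_0/(2\epsilon)}\rfloor$. The conditions of Theorem 1 hold if $\epsilon_0$ is small enough. Hence $k^*(\epsilon)\ge k$ and $\Gamma^*(\epsilon,\mu)\,\mu^{k-1}r\ge\beta/2$. ∎

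In particular, a fixed decay rate $\mu$ in (6) forces the gain to grow exponentially in $\epsilon^{-1/2}$. The corollary covers every detectable linear system with $C\neq0$ and invertible $E$, at any noise level.

**Remark 3** (Computation). As in [1], evaluating (12) requires a global maximum. Its constraints can be made convex at a cost of order $\kappa$. By (3), every trajectory defining $\mathbb F_t$ stays within $2\bar e_{\max}$ of the observer. Impose this as a constraint, linearize $g$ at $\hat x_k$, and replace $\delta$ by $\delta+2\kappa$. The linearization error is at most $2\kappa\bar w$, so the resulting convex set lies between the sets $\mathbb F_t$ with margins $\delta$ and $\delta+4\kappa$. Maximizing a linear function over it is a second-order cone program. Maximizing the norm remains non-convex.

## V. Examples

Theorem 2 with $\delta=0$ gives
$$k^*(\epsilon)\le M\big(\epsilon-\tfrac98\kappa\big),\qquad \tfrac98\kappa<\epsilon\le1. \tag{14}$$
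The following two examples show that the leading constant and the order of the threshold in (14) are optimal over the class. In both, $E=I_2$ and $w=(w^{\mathrm x},w^{\mathrm y})$.

#### The leading constant

Consider the integrator
$$x_{t+1}=x_t+u_t+w^{\mathrm x}_t,\qquad y_t=\chi x_t+w_t^{\mathrm y},\qquad \bar w=1,\quad\chi\in(0,1].$$
With $L=1/\chi$, we have $\eta=\kappa=0$ and $\tau=(1+\chi)^2/\chi$.

**Proposition 3.** For this system,
$$\frac{\pi\tau}{(1+\chi)^2}\le\liminf_{\epsilon\to0}\sqrt{2\epsilon}\,k^*(\epsilon)\le\limsup_{\epsilon\to0}\sqrt{2\epsilon}\,k^*(\epsilon)\le\pi\tau .$$

*Proof.* The upper bound follows from (14). For the lower bound, fix $\zeta\in(0,1/2)$ and put
$$\omega:=(1+\zeta)\chi\sqrt{\epsilon/2},\qquad N:=\Big\lfloor\frac{\pi/2-2\zeta}{\omega}\Big\rfloor,\qquad X(\phi):=-\frac{\sqrt{2\epsilon}}{\chi}\tan\phi .$$

**Part I:** Let $\hat x_0=\bar e_0=0$, and take the data $u_t=-(1+\epsilon)$, $y_t=0$ for $t<N$. A step from $x$ to $x^+$ has disturbance $(x^+-x+1+\epsilon,-\chi x)$. Hence $\epsilon$-admissible trajectories are non-increasing, and $\mathbb E_N^\epsilon\subseteq(-\infty,0]$.

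For a step from $X(\phi)$ to $X(\phi+\omega)$, Taylor expansion gives
$$\|w\|^2=1-2\zeta\epsilon\sec^2\phi+O(\epsilon^{3/2}),$$
uniformly in $|\phi|\le\pi/2-\zeta$. For small $\epsilon$, the trajectory $x_t=X(\omega t)$ is therefore $0$-admissible. Likewise, the trajectory
$$\tilde x_0=0,\qquad \tilde x_t=X(\omega t-\pi/2+\zeta),\quad t\in\mathbb I_{[1,N]},$$
violates the noise bound only in its first step, and only by $O(\sqrt\epsilon)$. The two endpoints satisfy
$$\chi x_N=-\sqrt{2\epsilon}\,(\cot2\zeta+o(1)),\qquad \chi\tilde x_N=\sqrt{2\epsilon}\,(\tan\zeta+o(1)).$$

**Part II:** Append $u_N=0$ and $y_N=\chi x_N+1$, so that $x_N\in\mathbb E^0_{N+1}$. From a state $x'$ at time $N$, disturbances of norm at most $R$ reach exactly the interval
$$x'\pm\sqrt{R^2-(1-\chi(x'-x_N))^2}.$$
An $\epsilon$-admissible trajectory has $x'\in[x_N-\epsilon/\chi,0]$. Hence $\mathbb E^\epsilon_{N+1}\subseteq\mathbb B(0,\rho_1)$, while $\tilde x$ can be continued without a further outlier to any point of $\mathbb B(0,\rho_2)$, where
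$$\rho_1=(8\epsilon)^{1/4}\big(\sqrt{\cot2\zeta}+o(1)\big),\qquad\rho_2=(8\epsilon)^{1/4}\big(\sqrt{\cot2\zeta+\tan\zeta}+o(1)\big).$$
For small $\epsilon$, we have $\rho_2>\rho_1$, and Lemma 1 gives
$$k^*(\epsilon)\ge N+1\ge\frac{\pi-4\zeta}{(1+\zeta)\chi\sqrt{2\epsilon}}.$$
Letting $\zeta\to0$ completes the proof. ∎

Since $\chi$ can be arbitrarily small, the factor $\pi$ in $M(\alpha)$ cannot be reduced. The mechanism is the slow passage near a tangent bifurcation, known from intermittency [15].

#### The nonlinear threshold

Consider
$$x_{t+1}=\tfrac12x_t+u_t+w_t^{\mathrm x},\qquad y_t=\cos x_t+w_t^{\mathrm y}.$$
Assumptions 1–2 hold with $L=0$, $\eta=1/2$ and $K=1$, so $\kappa=4\bar w$.

**Proposition 4.** For all sufficiently small $\bar w$ and all $\epsilon\in[0,\kappa/80]$, every $\epsilon$-tight estimator for this system satisfies $\Phi(0.3,k)\ge0.1\bar w$ for every odd $k\ge3$. In particular, $k^*(\epsilon)=\infty$, and no $\epsilon$-tight estimator is non-fragile.

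*Proof.* Fix $N\ge1$, $\hat x_0=0.8\bar w$ and $\bar e_0=0$. Below, $o(1)$ refers to $\bar w\to0$, uniformly in $N$ and in $\epsilon\le\bar w/20$.

**Part I:** Let $u_t=0$ for $t<2N$. For $t\le2N$, let
$$y_t=\begin{cases}\cos(0.8\bar w)-\bar w,&t\text{ even},\\ \cos(0.4\bar w)-0.8\bar w,&t\text{ odd}.\end{cases}$$
The trajectory that alternates between $0.8\bar w$ and $0.4\bar w$ has disturbances $(0,-\bar w)$ and $(0.6\bar w,-0.8\bar w)$, both of norm $\bar w$. Its mirror image also has disturbances of norm $\bar w$. Switching to the mirror image between times 1 and 2 requires $w_1=(-\bar w,-0.8\bar w)$, whose norm is below $1.3\bar w$.

**Part II:** Every $\epsilon$-admissible trajectory satisfies $|x_t|\le4\bar w$, and thus $\cos x_t=1+O(\bar w^2)$, for $t\le2N$. The measurements then force $|w^{\mathrm x}_t|=o(1)\bar w$ at even times and $|w_t^{\mathrm x}|\le(0.6+o(1))\bar w$ at odd times. Hence
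$$|x_{2j+2}-x_{2j}/4|\le(0.6+o(1))\bar w,\qquad j<N.$$
At an even time $t\le2N$, the inequality $|x_t|\le0.7\bar w$ is impossible, because it would imply
$$|w_t^{\mathrm y}|\ge\bar w+\cos(0.7\bar w)-\cos(0.8\bar w)=\bar w+(0.075+o(1))\bar w^2>(1+\epsilon)\bar w.$$
By induction, $x_{2j}\in[0.7\bar w,0.9\bar w]$ for all $j\le N$.

**Part III:** Append $u_{2N}=\pi/2$, $u_{2N+1}=-\pi/4$ and $y_{2N+1}=\bar w-\sin(0.4\bar w)$. Write $x_{2N+1}=\pi/2+\xi\bar w$. In the last step,
$$w^{\mathrm y}=(0.6+\xi+o(1))\bar w,\qquad x_{2N+2}=\xi\bar w/2+w^{\mathrm x}.$$
The alternating trajectory has $\xi=0.4$ and $w^{\mathrm y}=\bar w$ exactly, so $\mathbb E^0_{2N+2}\ne\emptyset$.

By Part II, $\epsilon$-admissible trajectories have $\xi\in[0.35-o(1),0.45+o(1)]$. This forces $|w^{\mathrm x}|\le0.32\bar w$, and thus $\mathbb E^\epsilon_{2N+2}\subseteq\mathbb B(0,0.6\bar w)$. The switched trajectory has $\xi=-0.4$ and may use any $|w^{\mathrm x}|\le0.97\bar w$, so it reaches all of $\mathbb B(0,0.7\bar w)$. Lemma 1 with $k=2N+1$ gives the claim. ∎

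The sensor in this example does not satisfy Assumption 3. That assumption can be restored by adding a decoupled state $x'_{t+1}=w'_t$ with measurement $y'_t=x'_t+w''_t$. With $x'_0=0$ and the data $y'_t=0$, the proof is unchanged, with $(w^{\mathrm x},w')$ in place of $w^{\mathrm x}$ in the last step.

## VI. Conclusion

We have quantified the conflict between accuracy and outlier tolerance that arises in [1]. Under Assumptions 1–3 and for small $\epsilon\ge5\kappa$, the best $\epsilon$-tight bound needs $\Theta(\epsilon^{-1/2})$ steps to recover from an outlier. Its optimal gain at decay rate $\mu$ is $\Theta(\epsilon^{-1})\mu^{-\Theta(\epsilon^{-1/2})}$. A moving window attains these orders, and no additional memory or computation improves them. Below a threshold of order $\kappa$, recovery can be impossible.

The lower bounds are worst-case statements that use disturbances on or near the boundary of the noise set, and the constants in Theorem 1 are not optimized. We have not treated typical random noise or systems with noise-free equations.
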